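# The Cost of Revising the Ideal Profile under Persistent Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

In the persistent improvement model of Xie, Tan and Zhang (2024), an arbitrarily small effort eventually aligns an agent with a fixed ideal profile, provided their initial similarity is positive. Time-varying ideal profiles were left open. We determine how far the guarantee extends when each effort keeps acting in the direction in which it was made. An agent with a unit effort budget must meet a similarity threshold for $N$ successive ideal profiles and has $\tau$ rounds for each.

Our main result allows efforts aimed at arbitrary nonnegative profiles. For any fixed threshold in $[0.99,1)$ and an unrestricted number of skills, the worst-case effort is $\exp(\Theta(\sqrt{N\log N}))/\tau$, as long as this fits the budget. Hence the number of revisions that can always be followed is $\Theta(\log^2\tau/\log\log\tau)$. The lower bound on effort holds even if the agent knows the whole sequence and has unlimited time for every profile after the first.

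We also settle two neighboring cases when consecutive profiles are well separated. An agent that only imitates mixtures of the initial and ideal profiles can follow $\Theta(\log\tau)$ revisions, if pairwise similarities are bounded away from zero. An agent that may use signed directions can follow $\Theta(\sqrt\tau)$ in the worst case. These bounds give tight limits on the number of revisions that a discounting agent is always willing to attempt.

## 1 Introduction

Employers, schools and lenders publish what they look for in a candidate, and people invest in themselves accordingly. The investments last for years, while the requirements are revised. A person facing a new requirement therefore still carries the effects of preparing for the old ones.

Xie, Tan and Zhang (2024) introduced a model of lasting investments. A qualification profile is a nonnegative unit vector, and an effort pulls it toward the decision-maker's ideal profile in every later round. They showed that any positive effort yields convergence from any positive initial similarity, and they characterized when a discounting agent is willing to invest. They also allowed efforts to accumulate over time, up to a total of one. These results concern a single ideal profile. Their conclusion proposes a time-varying ideal profile as future work.

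This paper proves tight limits on that extension. We keep the cumulative dynamics and the unit budget, and let each effort retain the direction it had when it was made. Persistence then becomes an obstacle, because new efforts have to outweigh old ones.

The simplest response to a revision is to imitate the new ideal profile, which multiplies the total effort by a constant each time. It is natural to ask whether a better choice of nonnegative directions makes the cost polynomial. It does not. The worst-case cost is superpolynomial but subexponential, and we find its exponent up to a constant factor. Table 1 collects the results.

| Effort directions | Effort for $N$ profiles | Largest $N$ within budget | Largest $N$ worth attempting |
|---|---|---|---|
| Imitating | $e^{\Theta(N)}/\tau$ | $\Theta(\log\tau)$ | $\Theta(\log(1/r))$ |
| Nonnegative | $e^{\Theta(\sqrt{N\log N})}/\tau$ | $\Theta\left(\frac{\log^2\tau}{\log\log\tau}\right)$ | $\Theta\left(\frac{\log^2(1/r)}{\log\log(1/r)}\right)$ |
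| Signed | $\Theta(N^2)/\tau$ | $\Theta(\sqrt\tau)$ | $\Theta(r^{-1/3})$ |

*Table 1: Worst cases over well-separated sequences with any number of skills, for a fixed threshold in $[0.99,1)$. Here $\tau$ is the time per profile and $r$ is the discounting factor. Effort bounds apply within the unit budget. The first row assumes pairwise similarities bounded away from zero.*

We make the following contributions:

1. We construct a sequence of ideal profiles that forces effort $\exp(\Omega(\sqrt{N\log N}))/\tau$ on every agent with nonnegative directions, for thresholds of at least $0.99$. We give a strategy that matches this bound on every sequence (Sec. 4).
2. We show that imitation has exponential cost on every well-separated sequence of mutually similar profiles (Sec. 5).
3. For signed directions, we characterize the optimal effort on each well-separated sequence by approximate ranks, up to constants and a slack in the threshold. The upper bound needs no knowledge of future profiles (Sec. 6).
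4. We derive the corresponding limits on incentives (Sec. 7).

## 2 Related Work

### 2.1 Strategic Improvement

Strategic classification was formulated by Hardt et al. (2016). Kleinberg and Raghavan (2020), Haghtalab et al. (2020) and Ahmadi et al. (2022) designed rules and targets that reward real improvement. Harris, Heidari and Wu (2021) let effort accumulate over repeated evaluations. Huang, Alkarmi and Liu (2026a,b) studied agents who climb a sequence of thresholds on a depreciating scalar attribute. In our setting the direction of the requirement changes, so past effort can work against the agent.

The closest work is Xie, Tan and Zhang (2024), from which we take the dynamics, the budget and the utility. We know of no earlier bounds for their model with a changing ideal profile and direction-preserving efforts.

### 2.2 Other Agent Dynamics

The update rule comes from geometric opinion dynamics (Hązła et al. 2019; Gaitonde, Kleinberg and Tardos 2021). Dean and Morgenstern (2022) solved it for a fixed direction, and steered preferences toward a top eigenvector by randomizing the direction. In those models an influence acts for one round, whereas here it acts forever. Woodruff and Zhou (2026) bounded how much a good low-rank approximation must change as rows are added to a matrix. We ask how much must be added to move a power iteration through prescribed points.

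### 2.3 Techniques

We use several known ideas:

- Lemma 3.2 quantifies the classical monotonicity of Rayleigh quotients in the power method.
- Lemma A.2 uses the Schur test and a weak relative of the level-1 inequality on the hypercube (O'Donnell 2014).
- Sec. 5 uses a spectral gap of the kind proved by Hopf (1963) and a perturbation argument of Davis and Kahan (1970).
- The rule in Sec. 6 that enlarges a subspace only when a new target is far from it appears in Balcan, Blum and Vempala (2015).

We prove the forms that we need. The gap between signed and nonnegative efforts resembles the gap between rank and nonnegative rank (Yannakakis 1991).

## 3 Problem Formulation

There are $m\ge2$ skills. We write $\angle(u,v)$ for the angle between two vectors and $\angle(u,V)$ for the angle to a subspace. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The order $\le$ is entrywise, and $\preceq$ is the positive semidefinite (PSD) order. We put $w_+=\max(w,0)$, $w_-=\max(-w,0)$ and $|w|=w_++w_-$.

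**Decision-maker's policy.** An *instance* consists of an initial profile $q_0=d_0$ and ideal profiles $d_1,\dots,d_N$, all unit vectors in $[0,1]^m$. Assessments take place at integer times $0<t_1<\dots<t_N=T$. Stage $j$ lasts $\tau_j=t_j-t_{j-1}$ rounds, where $t_0=0$. The threshold is $\theta=\cos\delta$ with $0<\delta<\pi/4$. The agent passes assessment $j$ if $q_{t_j}^\top d_j\ge\theta$.

The next assumption says that every revision requires the agent to move.

**Assumption 3.1 (Well-separated revisions).** For some $\gamma>0$, we have $\angle(d_{j-1},d_j)\ge2\delta+\gamma$ for $j=1,\dots,N$.

**Agent qualification dynamics.** In each round the agent may make finitely many efforts. Effort $i$ has a size $k_i>0$ and a unit direction $p_i$. The profile evolves by

$$A_t=\sum_{i\text{ made by round }t}k_i\,p_ip_i^\top,\qquad \widetilde q_{t+1}=q_t+A_tq_t,\qquad q_{t+1}=\frac{\widetilde q_{t+1}}{\|\widetilde q_{t+1}\|}.\tag{1}$$

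When all directions equal one fixed $d$, this is the cumulative model in Appendix A of Xie, Tan and Zhang (2024).

We put $A_T=A_{T-1}$. The total effort is $B=\sum_ik_i=\operatorname{tr}A_T$. The agent *succeeds* if it passes all $N$ assessments with $B\le1$. Unless stated otherwise, it knows the instance in advance.

**Effort directions.** We distinguish three nested classes of agents.

1. An *imitating* agent takes its directions from the convex cone generated by $d_0,\dots,d_N$.
2. A *nonnegative* agent may use any unit vector in $[0,1]^m$, that is, any valid profile. This includes practicing a single skill.
3. A *signed* agent may use any unit vector in $\mathbb R^m$, and its profile may leave $[0,1]^m$.

For the first two classes, $q_t\ge0$, and $0\le A_s\le A_t$ whenever $s\le t$.

**Commitment.** Define

$$R_t=q_t^\top A_tq_t,\qquad \phi_t=\angle(q_t,q_{t+1}),\qquad \sigma_t=\|A_tq_t-R_tq_t\|.$$

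We call $R_t$ the agent's *commitment*. It measures how strongly past efforts support the current profile, and it never exceeds $B$.

**Lemma 3.2 (Movement raises commitment).** *For any signed agent with $B\le1$, we have $R_{t+1}-R_t\ge\phi_t^2$ and $\sigma_t\le2\phi_t$.*

Write $\rho_j=R_{t_j}$ for $j\ge1$ and $\rho_j=0$ for $j\le0$. Under Assumption 3.1, a successful agent moves through an angle of at least $\gamma$ in each stage. Lemma 3.2 and Cauchy–Schwarz give

$$\rho_j-\rho_i\ge\frac{\gamma^2(j-i)^2}{t_j-t_i}\qquad(0\le i<j\le N).\tag{2}$$

In particular, $B\ge\gamma^2\sum_j1/\tau_j$. No agent can follow well-separated revisions at regular intervals forever, however long the intervals are.

**Objective.** We seek the least effort with which each class of agents succeeds. All remaining proofs are in App. A.

## 4 Revisions & Optimal Effort

We begin with nonnegative agents, the largest class whose directions are all valid profiles.

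**A hard instance.** Let $n=\lceil N/2\rceil$ and index $m=2^n$ skills by $x\in\{-1,1\}^n$. Define orthonormal vectors $\chi_0(x)=m^{-1/2}$ and $\chi_i(x)=x_im^{-1/2}$. Set

$$q_0=\chi_0,\qquad d_{2i-1}=\frac{\chi_0+\chi_i}{\sqrt2},\qquad d_{2i}=\frac{\chi_0-\chi_i}{\sqrt2},\tag{3}$$

and keep the first $N$ ideal profiles. The decision-maker splits the skills in half, asks for one half and then the other, and moves on to an independent split.

Consecutive profiles are at least $\pi/4$ apart. If $\theta\ge0.99$, then $\delta<0.15$, so Assumption 3.1 holds with $\gamma=0.4$.

**Theorem 4.1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For all $N\ge2$, all $\theta\in[0.99,1)$ and all stage lengths, every nonnegative agent that succeeds on instance (3) has*

$$B\ge\frac{c}{\tau_1}\exp\left(c\sqrt{N\ln N}\right).$$

Only $\tau_1$ appears in the bound. Extra time in later stages cannot remove the cost.

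The proof has two ingredients. First, nonnegative efforts create links between skills that can never be cancelled. Moving the profile from one set of skills to another raises the commitment by roughly the weight of the links between the two sets. Second, a matrix whose trace is at most $\Lambda$ times the commitment can avoid linking the two halves of only $O(\log\Lambda)$ splits. Together these facts force the commitment to grow by a factor of order $\log\Lambda$ every $O(\log\Lambda)$ stages.

**Theorem 4.2 (Matching strategy).** *There is a constant $C=C(\delta)$ with the following property. On every instance with $N\ge2$, any number of skills and $\tau_j=\tau$, some nonnegative agent succeeds with*

$$B\le\frac1\tau\exp\left(C\sqrt{N\ln N}\right),$$

*provided the right side is at most one.*

The agent plans for $L$ profiles at a time. It sorts the skills into $e^{O(L)}$ groups that these profiles treat almost alike, and practices each group separately. Overcoming the earlier blocks costs only a factor $L^{O(1)}$ per block. The total is $e^{O(L)}L^{O(N/L)}/\tau$, and we take $L\approx\sqrt{N\ln N}$.

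For fixed $\theta\in[0.99,1)$, the two theorems show that the largest $N$ for which success is always possible is $\Theta(\log^2\tau/\log\log\tau)$.

## 5 Impact of Imitative Behavior

Xie, Tan and Zhang motivate their dynamics by imitation of a role model. Under revisions, imitation is expensive without any specially constructed instance.

**Theorem 5.1 (Exponential cost of imitation).** *Suppose Assumption 3.1 holds and $d_i^\top d_j\ge\kappa>0$ for all $0\le i,j\le N$.*

1. *Every successful imitating agent has*
$$B\ge\frac{\gamma^2}{2\tau_1}\exp\left(\frac{\kappa^5\gamma(N-1)}2\right).$$
2. *If $\tau_j=\tau$, an agent that invests only in the current ideal profile succeeds with $B\le C^N/\tau$, provided this is at most one. Here $C=C(\delta,\kappa)$.*

The theorem covers, for example, a decision-maker who alternates between two overlapping profiles in two dimensions. On every sequence it covers, an imitating agent stops after $\Theta(\log\tau)$ revisions. By Thm. 4.2, an agent that practices groups of skills gets asymptotically further.

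## 6 Signed Efforts

To isolate the role of nonnegativity, we now remove it. The optimal effort can then be described instance by instance. For $0\le\alpha<\pi/2$, let

$$\nu_j(\alpha)=\min\{\dim V:\ \angle(d_i,V)\le\alpha\text{ for all }j\le i\le N\},\qquad W_\alpha=\sum_{j=1}^N\frac{\nu_j(\alpha)}{\tau_j}.$$

Thus $\nu_j(\alpha)\ge1$ is the approximate rank of the profiles still to come.

**Theorem 6.1 (Effort and approximate rank).** *Fix $0<\varepsilon\le\delta$.*

1. *Under Assumption 3.1, every successful signed agent has $B\ge cW_{\delta+\varepsilon}$, where $c=c(\gamma,\varepsilon)>0$.*
2. *If all $\tau_j\ge2$, some signed agent succeeds with $B\le CW_{\delta-\varepsilon}$, provided this is at most one. Here $C=C(\delta,\varepsilon)$. This agent needs to learn $(d_j,\tau_j)$ only at time $t_{j-1}$.*

Each revision raises the commitment by order $1/\tau_j$. The agent must eventually pay that increase in every dimension it will still use.

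**Corollary 6.2.** *Fix $\delta$ and let $\tau_j=\tau\ge2$. Within the unit budget, the worst-case effort of a signed agent over instances with $N$ ideal profiles and $m$ skills is $\Theta(N\min(N,m)/\tau)$.*

## 7 Incentives to Improve

Suppose the agent is rewarded after passing all assessments in order, and may choose their times. Following Xie, Tan and Zhang, its utility is

$$U=(1+r)^{-T}-B,$$

and it invests only if it can obtain $U>0$.

Fix $\theta\in[0.99,1)$ and consider instances with any number of skills that satisfy Assumption 3.1 with $\gamma=0.4$. For imitating agents, also require pairwise similarities of at least a fixed $\kappa\in(0,1/2]$. Let $N^*(r)$ be the largest $N$ for which positive utility is attainable on every such instance.

**Theorem 7.1 (Limits of incentives).** *As $r\to0$,*

$$N^*(r)=\begin{cases}\Theta(\log(1/r))&\text{for imitating agents},\\[2pt] \Theta\left(\log^2(1/r)/\log\log(1/r)\right)&\text{for nonnegative agents},\\[2pt] \Theta(r^{-1/3})&\text{for signed agents}.\end{cases}$$

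For one fixed profile, Thm. 4.1 of Xie, Tan and Zhang shows that an agent is willing to reduce $\ln\tan\angle(q,d)$ by an amount of order $1/r$. With nonnegative efforts, the same patience guarantees only polylogarithmically many revisions.

## 8 Conclusions & Limitations

We found tight limits on extending persistent improvement to a changing ideal profile. With nonnegative efforts, a high threshold and arbitrarily many skills, an agent with $\tau$ rounds per profile is guaranteed $\Theta(\log^2\tau/\log\log\tau)$ revisions and no more.

Dynamics (1) are a modeling choice, since Xie, Tan and Zhang do not specify what happens to old effort after a revision. If old effort were redirected for free, their convergence lemma could be applied afresh in each stage and our lower bounds would not apply. We also do not treat efforts that decay.

Thm. 4.1 uses exponentially many skills and a threshold of at least $0.99$, and its constants are not optimized. Lower thresholds remain open, as does the exact dependence on $m$ for nonnegative agents.

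## Ethical Consideration Statement

The results suggest that revising a standard can burden the people who prepared honestly for earlier versions of it. They are asymptotic statements about a stylized model and should not be used to judge any person's ability to retrain.

## A Proofs

### A.1 Proof Details of Lemma 3.2

Let $M=I+A_t$, $\mu_i=q_t^\top M^iq_t$ and $y=(M-\mu_1I)q_t$. Since $I\preceq M\preceq2I$, we have $\cos\phi_t=\mu_1/\sqrt{\mu_2}\ge1/2$ and

$$\sigma_t^2=\|y\|^2=\mu_2\sin^2\phi_t\le4\phi_t^2.$$

Expanding the product gives

$$\mu_3-\mu_1\mu_2=y^\top(M+\mu_1I)y\ge2\|y\|^2.$$

Since $A_{t+1}\succeq A_t$,

$$R_{t+1}-R_t\ge\frac{\mu_3}{\mu_2}-\mu_1\ge2\sin^2\phi_t\ge\phi_t^2,$$

where the last step uses $\phi_t\le\pi/3$. ∎

### A.2 Proof Details of Thm. 4.1

The first lemma bounds the links between the skills an agent loses and those it gains.

**Lemma A.1.** *For a nonnegative agent, let $s\le t$ and $w=q_s-q_t$. Then*

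$$w_+^\top A_sw_-\le R_t-R_s+\sigma_s+\sigma_t.$$

**Proof.** Put $u=q_s$. Since $q_t\ge0$, we can write $w_+=hu$ entrywise with $0\le h\le1$. The inequality $h(x)h(y)\le(h(x)^2+h(y)^2)/2$ and the nonnegativity of $A_s$ give

$$w_+^\top A_sw_+\le(h^2u)^\top A_su.$$

Now $w_-=w_+-u+q_t$ and $A_s\le A_t$, so

$$w_+^\top A_sw_-\le(h^2u-hu)^\top A_su+w_+^\top A_tq_t.$$

Both $h^2u-hu$ and $w_+$ have norm at most one. Replacing $A_su$ by $R_su$ and $A_tq_t$ by $R_tq_t$ therefore bounds the right side by

$$R_s\left(\|w_+\|^2-w_+^\top u\right)+R_t\,w_+^\top q_t+\sigma_s+\sigma_t.$$

Since $\|w_+\|^2=w_+^\top(u-q_t)$, the first two terms sum to $(R_t-R_s)\,w_+^\top q_t\le R_t-R_s$. ∎

The second lemma shows that a matrix of small trace links the two halves of many splits.

**Lemma A.2.** *There is an absolute constant $C_0\ge2$ with the following property. In instance (3), let $Z$ be PSD with nonnegative entries and $\operatorname{tr}Z\le\Lambda$. Suppose a unit vector $v\ge0$ satisfies*

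$$v^\top Zv=1,\qquad\|Zv-v\|\le0.01,\qquad\|v-d_k\|\le0.16\ \text{ for some }k.$$

*Let $\mathcal I\subseteq\{1,\dots,n\}$ have size $\ell\ge C_0(1+\ln\Lambda)$. Then at least half of the indices $i\in\mathcal I$ have the property that*

$$\|w-\sqrt2\chi_i\|\le0.32\quad\text{implies}\quad w_+^\top Zw_-\ge\tfrac1{50}.$$

**Proof.** *Truncation.* Let $D$ be diagonal, with $D(x)=0$ if $v(x)=0$ and

$$D(x)=\frac{v(x)}{\max\{v(x),(Zv)(x)\}}$$

otherwise. Then $Y=DZD$ is PSD, $0\le Y\le Z$, and $Yv\le DZv\le v$. For any vector $f$, with sums over the support of $v$,

$$f^\top Yf\le\frac12\sum_{x,y}Y(x,y)\left(f(x)^2\frac{v(y)}{v(x)}+f(y)^2\frac{v(x)}{v(y)}\right)\le\|f\|^2.$$

So the seminorm $\|f\|_Y=(f^\top Yf)^{1/2}$ is at most $\|f\|$.

Since $Z$ is PSD,

$$\|v\|_Y^2\ge1-2(v-Dv)^\top Zv=1-2v^\top(Zv-v)_+\ge0.98.$$

Using $0\le d_k\le\sqrt2\chi_0$ and $Y\ge0$, we obtain

$$\sqrt2\|\chi_0\|_Y\ge\|d_k\|_Y\ge0.98-0.16=0.82.\tag{4}$$

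*Averaging over splits.* We have

$$\frac1\ell\sum_{i\in\mathcal I}\|\chi_i\|_Y^2=\frac1m\sum_{x,y}Y(x,y)\cdot\frac1\ell\sum_{i\in\mathcal I}x_iy_i.$$

Let $\eta=1/1600$. Since $\frac1m\sum_{x,y}Y(x,y)=\|\chi_0\|_Y^2\le1$, the pairs $(x,y)$ whose inner average is at most $\eta$ contribute at most $\eta$.

By Hoeffding's inequality, there are at most $m^2e^{-\eta^2\ell/2}$ other pairs. Also $\sum_{x,y}Y(x,y)^2\le\|Y\|\operatorname{tr}Y\le\Lambda$. By Cauchy–Schwarz, these pairs contribute at most $\sqrt\Lambda\,e^{-\eta^2\ell/4}$, which is at most $\eta$ when $C_0$ is large enough.

By Markov's inequality, at least half of the indices $i\in\mathcal I$ satisfy $\|\chi_i\|_Y^2\le4\eta$. For them, $\sqrt2\|\chi_i\|_Y\le0.08$.

*Conclusion.* Take such an $i$ and any $w$ with $\|w-\sqrt2\chi_i\|\le0.32$. Then $\|w\|_Y\le0.4$. Since $|\chi_i|=\chi_0$, the vector $|w|$ is within $0.32$ of $\sqrt2\chi_0$, so (4) gives $\|\,|w|\,\|_Y\ge0.5$. Therefore

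$$w_+^\top Zw_-\ge w_+^\top Yw_-=\frac{\|\,|w|\,\|_Y^2-\|w\|_Y^2}4\ge\frac{0.09}4>\frac1{50}.\qquad∎$$

**Proof of Thm. 4.1.** Consider a successful nonnegative agent, and write $\Delta_j=\rho_{j+1}-\rho_j$.

*Step 1: a slow round near each assessment.* For $1\le j<N$, let $t'\ge t_j$ be the first round with $\sum_{t=t_j}^{t'}\phi_t\ge0.01$. Then $t'<t_{j+1}$, because $\gamma=0.4$. Let $s_j$ minimize $\phi_t$ over $[t_j,t']$. Lemma 3.2 gives

$$0.01\,\phi_{s_j}\le\sum_{t=t_j}^{t'}\phi_t^2\le\Delta_j.$$

The profile moves by less than $0.01$ between times $t_j$ and $s_j$, and $\delta<0.15$. Hence

$$\sigma_{s_j}\le200\Delta_j,\qquad\|q_{s_j}-d_j\|\le0.16,\qquad\rho_j\le R_{s_j}\le\rho_{j+1}.\tag{5}$$

*Step 2: growth over a window.* Put $\Lambda=B/\rho_1\ge1$, $\ell=\lceil C_0(1+\ln\Lambda)\rceil$ and $c_0=1/20100$. We claim that

$$\rho_{j+4\ell}\ge(1+c_0\ell)\rho_j\qquad\text{whenever }1\le j\le N-4\ell.\tag{6}$$

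If $\Delta_k\ge\rho_j/20000$ for all $k\in[j,j+\ell)$, summing proves (6).

Otherwise, by (5), some $k$ in this range has $\sigma_{s_k}\le0.01R_{s_k}$. Lemma A.2 then applies to $Z=A_{s_k}/R_{s_k}$ and $v=q_{s_k}$. The interval $[j+\ell,j+4\ell)$ contains $\ell$ disjoint pairs $\{2i-1,2i\}$. Let $\mathcal I$ be the set of their indices $i$.

For $i\in\mathcal I$, put $w=q_{s_{2i-1}}-q_{s_{2i}}$. By (3) and (5), $\|w-\sqrt2\chi_i\|\le0.32$. For at least $\ell/2$ of these indices,

$$\frac{\rho_j}{50}\le w_+^\top A_{s_k}w_-\le w_+^\top A_{s_{2i-1}}w_-\le201(\Delta_{2i-1}+\Delta_{2i}).$$

The first inequality is Lemma A.2. The second uses $A_{s_k}\le A_{s_{2i-1}}$. The third is Lemma A.1 together with (5). Summing over these indices proves (6).

*Step 3: counting windows.* Iterating (6) from $j=1$ yields

$$(1+c_0\ell)^{\lfloor(N-1)/(4\ell)\rfloor}\le\frac{\rho_N}{\rho_1}\le\Lambda\le e^\ell.$$

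Thus $N\le4\ell\,(1+\ell/\ln(1+c_0\ell))=O(\ell^2/\ln\ell)$. In particular $\ln N=O(\ln\ell)$, so $N\ln N=O(\ell^2)$. By the definition of $\ell$,

$$\ln\Lambda\ge c'\sqrt{N\ln N}-2$$

for an absolute constant $c'>0$. Finally, (2) gives $B=\Lambda\rho_1\ge0.16\,\Lambda/\tau_1$. ∎

### A.3 Proof Details of Thm. 4.2

We first show that a sufficient spectral gap overrides old efforts.

**Lemma A.3.** *Suppose $A_t=F+H$ for $\tau$ consecutive rounds, where $F$ and $H$ are PSD with nonnegative entries and $\|F\|\le\lambda$. Suppose $Hu=\mu u$ for a unit vector $u\ge0$ and $\mu\le1$, and all eigenvalues of $H$ on $u^\perp$ are at most $\mu-g$, where $g>\lambda$. If the starting profile $q\ge0$ satisfies $q^\top u\ge\beta>0$, then the final profile $q'$ satisfies*

$$\tan\angle(q',u)\le\frac{\lambda+2/(\beta\tau)}{g-\lambda}.$$

**Proof.** Let $a_t=\tan\angle(q_t,u)$. The component of $\widetilde q_{t+1}$ along $u$ is at least $(1+\mu)\,u^\top q_t$. Its orthogonal component has norm at most $(1+\mu-g)\,a_t\,u^\top q_t+\lambda$. Since $1/(u^\top q_t)\le1+a_t$,

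$$a_{t+1}\le\left(1-\frac{g-\lambda}{1+\mu}\right)a_t+\frac\lambda{1+\mu}.$$

The coefficient of $a_t$ lies in $[0,1-(g-\lambda)/2]$, because $g\le\mu\le1$. After $\tau$ rounds the tangent is at most

$$\frac{\lambda}{g-\lambda}+\beta^{-1}e^{-(g-\lambda)\tau/2}.$$

The claim follows from $e^{-x}\le1/x$. ∎

**Proof of Thm. 4.2.** Split the stages into blocks of length $L$, padding the last block with copies of $d_N$. Consider one block. Relabel its profiles $d_1,\dots,d_L$, and call the preceding profile $d_0$. Let $F$ be the matrix of all earlier efforts, with a known bound $\|F\|\le\lambda$. For the first block, $\lambda=0$. Put

$$\varepsilon=\frac\delta3,\qquad Q=\frac{2\sqrt{L+1}}\varepsilon,\qquad z(x)=\Big(\frac1{L+1}\sum_{j=0}^Ld_j(x)^2\Big)^{1/2}.$$

Then $z$ is a unit vector and $d_j\le\sqrt{L+1}\,z$.

*Grouping the skills.* Give each skill $x$ with $z(x)>0$ the labels

$$a_j(x)=\left\lfloor\frac{d_j(x)}{\varepsilon z(x)}\right\rfloor,\qquad j=1,\dots,L.$$

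Group together skills with identical labels. By Cauchy–Schwarz, $\sum_ja_j(x)\le(L+1)/\varepsilon$. So there are at most $G=2^{L+(L+1)/\varepsilon}$ groups.

Let $b_i$ be the normalized restriction of $z$ to group $i$. These vectors are nonnegative and orthonormal, and $z=\sum_iz_ib_i$ with $z_i>0$.

The vector with entries $\varepsilon(a_j(x)+1)z(x)$, extended by zero, lies entrywise between $d_j$ and $d_j+\varepsilon z$. Its norm is therefore between one and two. Its normalization $u_j=\sum_iu_{j,i}b_i$ satisfies

$$\angle(u_j,d_j)\le\arcsin\varepsilon\le2\varepsilon,\qquad z/Q\le u_j\le Qz.\tag{7}$$

*The efforts.* Let $g=\lambda+(\lambda+2Q^2/\tau)/\varepsilon$. During stage $j$ of the block, use $A_t=F+H_j$, where

$$H_j=gQ^2\left(zz^\top+\sum_i\Big(jQ-(z^\top u_j)\frac{z_i}{u_{j,i}}\Big)b_ib_i^\top\right).$$

By (7), each coefficient in the sum lies in $[(j-1)Q,\ jQ-Q^{-2}]$. The coefficients are thus nonnegative and increase with $j$. Hence $H_1,\dots,H_L$ can be built by successive efforts along the nonnegative directions $z$ and $b_i$.

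*Passing the assessments.* Direct multiplication gives $H_ju_j=\mu_ju_j$ with $\mu_j=jgQ^3$. Moreover, $H_j$ is a rank-one matrix plus a PSD matrix of norm at most $\mu_j-g$. By interlacing, all its other eigenvalues are at most $\mu_j-g$.

Inductively, the profile $q\ge0$ at the start of stage $j$ has $q^\top d_{j-1}\ge\theta$. Therefore

$$q^\top u_j\ge\frac{q^\top z}Q\ge\frac\theta{Q\sqrt{L+1}}\ge Q^{-2}.$$

If $\mu_j\le1$, Lemma A.3 shows that the stage ends within angle $\varepsilon$ of $u_j$. By (7), it ends within $3\varepsilon=\delta$ of $d_j$.

*Cost.* The block costs $\operatorname{tr}H_L\le G\mu_L$, and the next block can use the bound $\lambda'=\lambda+\mu_L$. The formulas for $Q$, $g$ and $\mu_L$ give

$$\lambda'+1/\tau\le(2L)^{C_1}(\lambda+1/\tau)$$

for some $C_1=C_1(\delta)$. So the sum of the numbers $\mu_L$ over all blocks is at most $(2L)^{C_1\lceil N/L\rceil}/\tau$, and

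$$B\le G\,(2L)^{C_1\lceil N/L\rceil}/\tau.$$

With $L=\lceil\sqrt{N\ln N}\rceil$, the right side is at most $\exp(C\sqrt{N\ln N})/\tau$. When this is at most one, every $\mu_j$ is at most one, as required. ∎

### A.4 Proof Details of Thm. 5.1

Let $\mathcal K$ be the cone generated by $d_0,\dots,d_N$. A unit vector in $\mathcal K$ is a nonnegative combination of these profiles with coefficients summing to at least one. So any two unit vectors in $\mathcal K$ have inner product at least $\kappa$. By (1), the profile of an imitating agent stays in $\mathcal K$.

**Part 1.** Write $K_t=\operatorname{tr}A_t$. By (2), $K_{t_1}\ge\gamma^2/\tau_1>0$. We consider only $t\ge t_1$.

*Spectral gap.* Write $A_t=XX^\top$, where the columns of $X$ are $\sqrt{k_i}\,p_i$. The Gram matrix $G=X^\top X$ has the same nonzero eigenvalues as $A_t$, and $G_{il}\ge\kappa\sqrt{k_ik_l}$. Its top eigenvalue $\lambda_t$ is at least $\kappa K_t$, as the test vector $(\sqrt{k_i})_i$ shows.

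Let $\xi>0$ be the unit Perron vector of $G$. Then $v_t=X\xi/\sqrt{\lambda_t}\in\mathcal K$ is a unit top eigenvector of $A_t$, and

$$\sqrt{\lambda_t}\,\xi_i=\sqrt{k_i}\,p_i^\top v_t\le\sqrt{k_i}.$$

Hence $G-\kappa\lambda_t\xi\xi^\top$ has nonnegative entries. It has the positive eigenvector $\xi$, so its spectral radius is the corresponding eigenvalue $(1-\kappa)\lambda_t$. Thus the eigenvalues of $A_t$ on $v_t^\perp$ lie in $[0,(1-\kappa)\lambda_t]$.

*Movement of the eigenvector.* Let $P$ project onto $v_t^\perp$. Then

$$(\lambda_{t+1}I-A_t)Pv_{t+1}=P(A_{t+1}-A_t)v_{t+1}.$$

On $v_t^\perp$, the eigenvalues of $\lambda_{t+1}I-A_t$ are at least $\kappa\lambda_{t+1}\ge\kappa^2K_{t+1}$. The angle between $v_t$ and $v_{t+1}$ is acute, so

$$\angle(v_t,v_{t+1})\le2\|Pv_{t+1}\|\le\frac{2(K_{t+1}-K_t)}{\kappa^2K_{t+1}}\le\frac2{\kappa^2}\ln\frac{K_{t+1}}{K_t}.\tag{8}$$

*Movement of the profile.* Write $q_t\propto v_t+y$ and $q_{t+1}\propto v_t+y'$ with $y,y'\perp v_t$. Then $y'=(I+A_t)y/(1+\lambda_t)$. With $h=\lambda_t/(1+\lambda_t)$, the spectral gap gives $\|y-y'\|\le h\|y\|$ and $\|y'\|\le(1-\kappa h)\|y\|$.

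Radial projection from the hyperplane $v_t+v_t^\perp$ to the sphere does not increase lengths. So $\phi_t\le\|y-y'\|$, and

$$\kappa\phi_t\le\|y\|-\|y'\|=\tan\angle(q_t,v_t)-\tan\angle(q_{t+1},v_t).$$

On $[0,\arccos\kappa]$, the tangent is at most $1/\kappa$ and is $\kappa^{-2}$-Lipschitz. Summing over $t_1\le t<T$ and using (8),

$$\kappa\gamma(N-1)\le\kappa\sum_t\phi_t\le\frac1\kappa+\frac2{\kappa^4}\ln\frac B{K_{t_1}}.$$

Rearranging and using $e^{-\kappa^3/2}>1/2$ proves Part 1.

**Part 2.** At the start of stage $j$, let $\lambda$ be the effort spent so far. Invest

$$g=\lambda+\frac{\lambda+2/(\kappa\tau)}{\tan\delta}$$

along $d_j$. Each stage multiplies $\lambda+1/\tau$ by at most a constant $C(\delta,\kappa)$, so $B\le C^N/\tau\le1$. Lemma A.3, with $H=g\,d_jd_j^\top$ and $\beta=\kappa$, shows that each assessment is passed. ∎

### A.5 Proof Details of Thm. 6.1 and Corollary 6.2

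**Part 1.** Put $J=\lceil2/(\gamma\sqrt\varepsilon)\rceil$ and $\xi=\varepsilon^2/32$. Let $E_j$ be the span of the eigenvectors of $A_T$ with eigenvalue at least $\xi\rho_j$. These subspaces decrease with $j$.

Call stage $j$ *settled* if $\rho_j\le2\rho_{j-J}$. A settled stage has $j>J$, since $\rho_j>0$.

*Settled profiles are close to $E_j$.* Let $j$ be settled, let $s=t_{j-J}$, and let $P$ project onto $E_j^\perp$. For $t\ge s$ we have $\rho_j\le2R_t$. Also $\|PA_tP\|\le\xi\rho_j$, since $A_t\preceq A_T$. Therefore

$$\|PA_tq_t\|\le\|PA_t^{1/2}\|\,\|A_t^{1/2}q_t\|\le\sqrt{\xi\rho_jR_t}\le\frac\varepsilon4R_t.$$

As $\|\widetilde q_{t+1}\|\ge1+R_t$, it follows that

$$\|Pq_{t+1}\|-\frac\varepsilon4\le\frac{\|Pq_t\|-\varepsilon/4}{1+R_t}.$$

By (2),

$$(t_j-s)R_s\ge(t_j-s)(\rho_j-\rho_{j-J})\ge\gamma^2J^2\ge4/\varepsilon.$$

So the product of the denominators over $s\le t<t_j$ is at least $4/\varepsilon$. Hence $\|Pq_{t_j}\|\le\varepsilon/2\le\sin\varepsilon$, and $\angle(d_j,E_j)\le\delta+\varepsilon$.

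*Summation.* Adding the unsettled profiles to $E_j$ gives

$$\nu_j(\delta+\varepsilon)\le\dim E_j+\#\{i\ge j:\ i\text{ is unsettled}\}.$$

Multiply by $\rho_j-\rho_{j-1}\ge\gamma^2/\tau_j$ and sum over $j$. An eigenvalue $\lambda$ of $A_T$ contributes at most $\lambda/\xi$ to the first term. An unsettled stage $i$ contributes $\rho_i<2(\rho_i-\rho_{i-J})$ to the second, and these contributions total at most $2J\rho_N$. Therefore

$$\gamma^2W_{\delta+\varepsilon}\le(32/\varepsilon^2+2J)\,B.$$

**Part 2.** Let $M$ be the current value of $I+A_t$. The agent maintains a number $\lambda$ and a subspace $V$ containing its profile, such that $M\preceq\lambda I$ and $Mv=\lambda v$ for all $v\in V$. Initially $\lambda=1$ and $V=\operatorname{span}(q_0)$. Any PSD increment is a finite sum of efforts, with total size equal to its trace. The agent uses two operations.

*Adding a vector $d$ to $V$.* Put $G=\lambda I-M\succeq0$. If $Gd=0$, no effort is needed. Otherwise invest $Gdd^\top G/(d^\top Gd)$. By Cauchy–Schwarz, the new $G$ is PSD, and its kernel contains $V$ and $d$. The cost is

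$$\frac{\|Gd\|^2}{d^\top Gd}\le\|G\|\le\lambda-1.$$

*Turning within $V$.* Suppose the agent must turn from $q$ to $u\in V$, through an angle $0<\psi<\pi/2$, in $h$ rounds. Choose $p$ on their great circle, at angle $\pi/4+\psi/2$ from $q$ and $\pi/4-\psi/2$ from $u$. Put

$$\lambda'=\lambda\left(\frac{1+\sin\psi}{1-\sin\psi}\right)^{1/h}$$

and invest $\lambda'-\lambda$ along $p$. Each round multiplies the tangent of the angle to $p$ by $\lambda/\lambda'$, so the profile equals $u$ after $h$ rounds.

Then invest $(\lambda'-\lambda)(P_V-pp^\top)$, where $P_V$ projects onto $V$. This restores the invariant with $\lambda'$. The whole turn costs $(\lambda'-\lambda)\dim V$.

*The strategy.* Let $S_j=\sum_{i\le j}1/\tau_i$. An epoch begins at stage 1. A new epoch begins at stage $j$ if $S_j\ge2S_f$, where $f$ is the first stage of the current epoch. In stage $j$, the agent does the following:

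1. If an epoch begins, reset $V$ to the span of the current profile.
2. If $\angle(d_j,V)>\delta$, add $d_j$ to $V$.
3. Move to the normalized projection of $d_j$ on $V$ by two equal turns, lasting $\lfloor\tau_j/2\rfloor$ and $\lceil\tau_j/2\rceil$ rounds.

This passes every assessment.

*Growth of $\lambda$.* The total angle in step 3 is at most $\pi/2+2\delta$. So each turn has angle at most $\omega=\pi/4+\delta<\pi/2$ and lasts at least $\tau_j/3$ rounds. Put

$$\Gamma=\left(\frac{1+\sin\omega}{1-\sin\omega}\right)^6,\qquad C=\frac{16\Gamma}{\sin^2\varepsilon}.$$

The hypothesis $CW_{\delta-\varepsilon}\le1$ implies $S_N\le1$. After stage $j$ we therefore have $\lambda\le\Gamma^{S_j}\le1+\Gamma S_j$.

*Dimension of $V$.* Abbreviate $\nu_j=\nu_j(\delta-\varepsilon)$ and consider the epoch starting at $f$. Let $E$ be a subspace of dimension $\nu_f$ within angle $\delta-\varepsilon$ of all $d_j$ with $j\ge f$.

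When $d_j$ is added, its normalized component $y$ orthogonal to $V$ has $\angle(y,d_j)<\pi/2-\delta$. Hence $\angle(y,E)<\pi/2-\varepsilon$, so $\|P_Ey\|>\sin\varepsilon$. The vectors $y$ arising in one epoch are orthonormal, so there are at most $\nu_f/\sin^2\varepsilon$ of them. Thus $\dim V\le2\nu_f/\sin^2\varepsilon$.

*Cost.* Throughout the epoch, $\lambda-1\le2\Gamma S_f$. Additions and turns together cost at most $8\Gamma S_f\nu_f/\sin^2\varepsilon$. Let $f'$ be the first stage of the preceding epoch, or zero if there is none. Since $\nu_j$ is nonincreasing,

$$S_f\nu_f\le2(S_f-S_{f'})\nu_f\le2\sum_{f'<j\le f}\frac{\nu_j}{\tau_j}.$$

Summing over epochs gives $B\le CW_{\delta-\varepsilon}$. ∎

**Proof of Corollary 6.2.** Take $\varepsilon=\delta$. The upper bound follows from $\nu_j(0)\le\min(N,m)$.

For the lower bound, let $d_0,d_1,\dots$ cycle through the standard basis, so that $\gamma=\pi/2-2\delta$. If $k$ orthonormal vectors are within angle $2\delta$ of a subspace, summing their squared projections shows that its dimension is at least $k\cos^2(2\delta)$. Hence

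$$\nu_j(2\delta)\ge\cos^2(2\delta)\min(m,N-j+1).\tag{9}$$

Summing gives $W_{2\delta}\ge\cos^2(2\delta)\,N\min(N,m)/(2\tau)$. ∎

### A.6 Proof Details of Thm. 7.1

**Upper bounds on $N^*(r)$.** Positive utility implies $B<1$ and

$$B\tau_1\le BT<T(1+r)^{-T}\le\frac1{\ln(1+r)}.$$

For imitating agents, apply Thm. 5.1 to a sequence alternating between two profiles at angle $\pi/3$. For nonnegative agents, apply Thm. 4.1. This gives the first two bounds.

For signed agents, use the instance in (9) with $m=N+1$. Thm. 6.1 and Cauchy–Schwarz give

$$BT\ge c\Big(\sum_j\sqrt{\nu_j(2\delta)}\Big)^2=\Omega(N^3),$$

so $N=O(r^{-1/3})$.

**Lower bounds on $N^*(r)$.** For imitating and nonnegative agents, take $\tau_j=\lceil r^{-1/2}\rceil$. If $N$ is a sufficiently small constant multiple of the claimed order, Thm. 5.1 or Thm. 4.2 gives $B\le1/2$. Also $rT\to0$, so $U>0$ for small $r$.

For signed agents, take $\tau_j=\lceil2CN^2\rceil$, with $C$ from Thm. 6.1 at $\varepsilon=\delta$. Then $B\le1/2$ and $T=O(N^3)$. If $N$ is a sufficiently small constant multiple of $r^{-1/3}$, then $(1+r)^{-T}>1/2$, and again $U>0$. ∎
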